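\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Middle coefficients of the characteristic polynomial]{Sharp bounds on the middle coefficients of the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This note determines how far Dumas's bound on a single coefficient of the characteristic polynomial can be lowered, away from the two ends of the polynomial. Let $A$ be an $n\times n$ complex matrix with entries bounded by $B$, and let $N=j(n-j)/n$. As $N\to\infty$, the coefficient of $X^j$ has modulus at most
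\[
(\kappa+o(1))\,N^{-1/12}e^{\sqrt N}\binom nj^{1/2}(nB^2)^{(n-j)/2},
\]
where $\kappa=0.6604\ldots$ is $(2\pi/e)^{1/4}$ times the maximum of the Airy function. For every $\alpha\in[0,1]$ we construct a sequence of $\pm1$ matrices, with indices satisfying $j/n\to\alpha$, that reaches this bound asymptotically, constant included. Skew-Hadamard matrices fall short by a factor of order $N^{1/6}$.
\end{abstract}
\maketitle

\section{Introduction}

To recover a coefficient of the characteristic polynomial of an integer matrix from its residues, one needs an a priori bound on that coefficient. Let $A\in\C^{n\times n}$ have entries of modulus at most $B$, and write $\det(XI-A)=\sum_j c_jX^j$. Throughout,
\[
1\le j\le n-1,\qquad k=n-j,\qquad N=\frac{jk}{n},
\]
so that $N$ lies between $\frac12\min(j,k)$ and $\min(j,k)$. The two estimates of Dumas \cite[\S2]{Dumas} for this polynomial, like the earlier one in \cite{DPW}, come from applying Hadamard's inequality to each principal minor:
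\[
|c_j|\le F(n,j)=\binom nj (kB^2)^{k/2}.
\]

Better estimates follow from applying Hadamard's inequality on a circle. The bound of Goldstein and Graham \cite{GG} gives $\max_j|c_j|\le (nB^2+2B+1)^{n/2}$, which for $B\ge1$ is within a constant factor of Hadamard's bound. Most coefficients are far smaller than this. Brent, Osborn and Smith \cite{BOS} proved that $\det(I+\varepsilon A)\le(1+2\varepsilon+n\varepsilon^2)^{n/2}$ for real $A$ and $B=1$. Skew-Hadamard matrices give equality for all $\varepsilon>0$, so they are the natural candidates for having the largest coefficients. The closest analytic work concerns elementary symmetric polynomials of numbers with sum zero. Roos \cite{Roos} and Han and Niles-Weed \cite{HNW1,HNW2} bound them, and in \cite{HNW1} a factor $\binom nk^{1/2}$ replaces the binomial coefficient of Maclaurin's inequality. The complex case is refined in \cite{HNW2} by estimating the modulus of the integrand in Cauchy's formula.

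Our purpose is to find the best possible bound when $N$ is large. Let $\Ai^*=\max_\R|\Ai|=0.535656\ldots$, which the Airy function attains at $x^*=-1.018792\ldots$, and put
\[
\Phi(n,j)=N^{-1/12}e^{\sqrt N}\binom nj^{1/2}n^{k/2},\qquad
\kappa=\Bigl(\frac{2\pi}{e}\Bigr)^{1/4}\Ai^*=0.66047\ldots
\]
We give an \emph{upper bound}, $|c_j|\le(\kappa+o(1))\Phi(n,j)B^k$ as $N\to\infty$, for all complex matrices (Theorem \ref{th:upper}). It uses the oscillation of the integrand as well as its modulus. We then give \emph{examples}: for every limiting value of $j/n$, a sequence of $\pm1$ matrices reaches the bound asymptotically (Theorem \ref{th:lower}). These matrices are nearly symmetric, and they exceed the skew-Hadamard matrices by an unbounded factor.

Since $c_j$ is homogeneous of degree $k$ in $A$, we take $B=1$ in all the proofs.

\section{Bound on each coefficient}

\subsection{Hadamard's bound on a circle}
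We start with an explicit bound, which takes a constant number of real operations to evaluate. Its proof is the classical contour argument.

\begin{lemma}\label{lem:circle}
Let $r$ be the positive root of $kr^2+(n-2j)r-jn$, and let
\[
R=\sqrt{n+2r+r^2},\qquad \sigma=\frac{nr}{R^2},\qquad G(n,j)=R^nr^{-j}.
\]
If the entries of $A\in\C^{n\times n}$ have modulus at most $B$, then
\[
|c_j|\le \min\Bigl\{1,\sqrt{\frac{\pi}{4\sigma}}\Bigr\}\,G(n,j)B^k .
\]
\end{lemma}

\begin{proof}
Let $r>0$ be arbitrary for now, with $R$ and $\sigma$ given by the same formulas. Put $f(\theta)=R^{-n}e^{-ij\theta}\det(re^{i\theta}I+A)$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
|c_j|=R^nr^{-j}\,\Bigl|\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta\Bigr|.
\end{equation}
After multiplying $A$ by a scalar of modulus $1$, we may assume that $\tr A=nt$ with $0\le t\le1$. We keep this normalization from now on. The eigenvalues $\lambda_l$ of $A$ satisfy $\sum|\lambda_l|^2\le n^2$ by Schur's inequality. The inequality of arithmetic and geometric means then yields
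\[
|f(\theta)|^{2/n}\le\frac1{nR^2}\sum_l|re^{i\theta}+\lambda_l|^2\le 1-\frac{2r}{R^2}(1-t\cos\theta).
\]
For $|\theta|\le\pi$ we have $1-t\cos\theta\ge\frac12(1-\cos\theta)\ge\theta^2/\pi^2$. Hence
\begin{equation}\label{eq:gauss}
|f(\theta)|\le e^{-\sigma\theta^2/\pi^2}\qquad(|\theta|\le\pi),
\end{equation}
and it remains to integrate.
\end{proof}

The quadratic equation for $r$ can be written $j=nr(r+1)/R^2$. It says that $G(n,j)$ is the minimum of $(n+2r+r^2)^{n/2}r^{-j}$ over $r>0$.

\begin{lemma}\label{lem:G}
With $r$ as in Lemma \ref{lem:circle}, as $N\to\infty$ we have $\sigma\sim\sqrt N$ and
\[
G(n,j)\sim(2\pi/e)^{1/4}N^{1/3}\,\Phi(n,j).
\]
\end{lemma}

\begin{proof}
Put $\beta=j/n$ and $r_0=\sqrt{jn/k}$, and write $r=r_0e^s$. Then $R^nr^{-j}=r_0^{-j}(n^2/k)^{n/2}e^{\varphi(s)}$, where
\[
\varphi(s)=\frac n2\log\Bigl((1-\beta)e^{-2\beta s}+\beta e^{2(1-\beta)s}+\frac{2\sqrt N}{n}e^{(1-2\beta)s}\Bigr)
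\]
is convex. Take $s=x/\sqrt N$ with $|x|\le2$. Since $\beta(1-\beta)=N/n$, the argument of the logarithm is
\[
1+\frac2n\bigl(\sqrt N+x^2+(1-2\beta)x+o(1)\bigr).
\]
Therefore, uniformly in $x$,
\begin{align*}
\varphi(s)&=\sqrt N+x^2+(1-2\beta)x-\beta(1-\beta)+o(1)\\
&=\sqrt N+\bigl(x+\tfrac12-\beta\bigr)^2-\tfrac14+o(1).
\end{align*}
By convexity the minimum of $\varphi$ is attained for $|x|<2$, and it equals $\sqrt N-\frac14+o(1)$. At the minimum, $r\sim r_0$ and $R^2\sim n^2/k$, so $\sigma\sim\sqrt N$. Finally, Stirling's formula gives
\[
r_0^{-j}\Bigl(\frac{n^2}k\Bigr)^{n/2}=n^{k/2}\Bigl(\frac{n^n}{j^jk^k}\Bigr)^{1/2}\sim n^{k/2}(2\pi N)^{1/4}\binom nj^{1/2}.\qedhere
\]
\end{proof}

Thus Lemma \ref{lem:circle} is a bound of order $N^{1/12}\Phi(n,j)$. We will remove the factor $N^{1/12}$ by using cancellation in \eqref{eq:cauchy}.

\subsection{An oscillatory integral}
We use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} in the following form. If $\phi$ is real and smooth, and $|\phi''|\ge T>0$ on a bounded interval $J$, then for every smooth $\chi$
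\[
\int_Je^{i\phi}\chi=O\Bigl(T^{-1/2}\Bigl(\sup_J|\chi|+\int_J|\chi'|\Bigr)\Bigr),
\]
with an absolute constant. If $Q$ is a complex polynomial of degree at most $4$, then $e^{\Re Q}$ is monotone on each of at most four intervals covering $\R$. Hence
\begin{equation}\label{eq:vdc}
\int_Je^{Q}=O(T^{-1/2})\quad\text{if $\Re Q\le1$ and $|\Im Q''|\ge T$ on $J$.}
\end{equation}
In particular, uniformly for $x\in\R$,
\begin{equation}\label{eq:airy}
\int_{-T}^Te^{i(u^3/3+xu)}du=2\pi\Ai(x)+O(T^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:osc}
Consider a sequence of complex polynomials $Q$ of degree at most $4$ and of numbers $U\to\infty$. Suppose that $\Re Q\le o(1)$ and $Q'''=2i+o(1)$ uniformly on $[-U,U]$, and that $\Re Q(u)\to-\infty$ uniformly for $U/2\le|u|\le U$. Then
\[
\limsup\Bigl|\int_{-U}^Ue^{Q}\Bigr|\le2\pi\Ai^*.
\]
\end{lemma}

\begin{proof}
We may pass to subsequences. Let $u_1$ minimize $|\Im Q''|$ on $[-U,U]$. The derivative of $\Im Q''$ is eventually at least $1$ there, so $|\Im Q''(u)|\ge|u-u_1|$. Fix $T$. By \eqref{eq:vdc}, the region $|u-u_1|\ge T$ contributes $O(T^{-1/2})$. It is thus enough to bound the rest of the integral by $2\pi\Ai^*+O(T^{-1/2})+o(1)$.

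If $|u_1|\ge3U/4$, the rest tends to $0$. Otherwise $\Im Q''(u_1)=0$, and Taylor's formula gives, uniformly for bounded $u$,
\[
Q(u_1+u)=i(u^3/3+xu+x')-\psi(u)+o(1).
\]
Here $x,x'$ are real and $\psi$ is a real polynomial of degree at most $2$, all three varying along the sequence. On every bounded set, $\psi\ge-o(1)$.

If the coefficients of $\psi$ are unbounded, we may assume that $\|\psi\|_\infty\to\infty$, for the norm of the coefficient vector, and that $\psi/\|\psi\|_\infty$ converges. The limit is a nonzero polynomial which is nonnegative on $\R$. Then $e^{-\psi}\to0$ boundedly and almost everywhere on $[-T,T]$, and the rest again tends to $0$.

Otherwise we may assume that $\psi$ converges to a polynomial which is nonnegative on $\R$, say $\gamma(u-u_2)^2+\gamma'$ with $\gamma,\gamma'\ge0$. If $Z$ is a centered Gaussian variable of variance $2\gamma$, then $e^{-\gamma(u-u_2)^2}=\mathbb E\,e^{iZ(u-u_2)}$. Up to $o(1)$, the modulus of the rest is therefore at most
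\[
\mathbb E\,\Bigl|\int_{-T}^Te^{i(u^3/3+(x+Z)u)}du\Bigr|,
\]
and \eqref{eq:airy} applies.
\end{proof}

\subsection{The sharp bound}
We now expand $f$ around a point $\theta_0$ where it does not vanish. For any $r>0$, put $\rho=r/R<1$ and
\begin{gather*}
w_l=\frac{r+e^{-i\theta_0}\lambda_l}{R},\qquad w_l(s)=w_l+\rho(e^{is}-1),\\
a_l=\rho w_l-\rho^2=\frac{re^{-i\theta_0}\lambda_l}{R^2}.
\end{gather*}
For small $s$ we have $f(\theta_0+s)=f(\theta_0)e^{g(s)}$, with
\[
g(s)=-ijs+\sum_l\log\frac{w_l(s)}{w_l}.
\]
Let $p_l=\rho e^{is}/w_l(s)$ and $y_l=p_l(1-p_l)=e^{is}a_l/w_l(s)^2$. Since $p_l'=iy_l$, we get
\begin{equation}\label{eq:der}
\begin{gathered}
g'=i\Bigl(\sum p_l-j\Bigr),\qquad g''=-\sum y_l,\qquad g'''=ig''+2i\sum y_lp_l,\\
g^{(4)}=-g''-6\sum y_l^2,\qquad g^{(5)}=-g'''-12i\sum y_l^2(1-2p_l).
\end{gathered}
\end{equation}
From now on, $\delta=N^{-1/4}\log N$. The next lemma shows that where $|f|$ is not too small, either $|f|$ has a sharp peak or the third derivative of $g$ is known asymptotically.

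\begin{lemma}\label{lem:der}
Let $r$ be as in Lemma \ref{lem:circle}, let $N\to\infty$, and suppose that $|f(\theta_0)|\ge N^{-1/10}$. Put $\eta=\frac1N\sum(\Im a_l)^2$, so that $0\le\eta\le1+o(1)$. Then $g$ is defined for $|s|\le\delta$, its derivatives of orders $2$ to $5$ are $O(N)$ there, and
\[
\Re g''(0)=-2\eta N+o(N),\qquad g'''(0)=2iN+O(\sqrt\eta\,N)+o(N).
\]
\end{lemma}

\begin{proof}
We have $|\sum a_l|\le\sigma$ and $\sum|a_l|^2\le\sigma^2\sim N$. Put $\mu_l=|w_l|^2$. Expanding the squares gives $\sum\mu_l\le n-\rho^{-2}(\sigma^2-\sum|a_l|^2)$, and by hypothesis $\prod\mu_l\ge N^{-1/5}$. Hence
\[
\sum_l(\mu_l-1-\log\mu_l)+\rho^{-2}\Bigl(\sigma^2-\sum_l|a_l|^2\Bigr)\le\tfrac15\log N .
\]
Every term on the left is nonnegative, so $\sum|a_l|^2\sim N$. Call $l$ \emph{regular} if $\frac12\le\mu_l\le2$. The same inequality shows that
\[
\sum_{l\text{ regular}}(\mu_l-1)^2=O(\log N),
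\]
that there are $O(\log N)$ other indices, and that these satisfy $e^{-1}N^{-1/5}\le\mu_l=O(\log N)$. In particular, $w_l(s)=w_l(1+o(1))$ uniformly in $l$ and $|s|\le\delta$, so $g$ is defined on this interval.

For an irregular index we have $a_l=O(\sqrt{\log N})$, $p_l=O(N^{1/10})$ and $y_l=O(N^{1/5}\sqrt{\log N})$. These indices thus contribute $O(N^{1/2}\log^2N)=o(N)$ to each sum in \eqref{eq:der}, and to the sums of $a_l$ and $|a_l|^2$. For a regular index we have $a_l=O(1)$, $p_l=O(1)$ and $y_l=O(|a_l|)$. It follows from \eqref{eq:der} that
\begin{equation}\label{eq:ode}
g^{(4)}+g''=O(N),\qquad g^{(5)}+g'''=O(N)\qquad(|s|\le\delta).
\end{equation}

Now take $s=0$ and a regular index, which we drop from the notation. Put $b=\Im a$. From $\rho\bar w=\rho^2+\bar a$ and $\rho(\bar w-w)=-2ib$ we obtain the identities
\[
a\bar w^2=a\mu-2ib(\mu-\rho^2-\bar a),\qquad
\rho a\bar w^3=a\mu(\rho^2+\bar a)-2iba\bar w^2 .
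\]
Since $y=a\bar w^2/\mu^2$ and $yp=\rho a\bar w^3/\mu^3$, they give
\begin{align*}
y&=a-2i(1-\rho^2)b+2ib\bar a+O(|a|\,|\mu-1|),\\
yp&=\rho^2a+|a|^2+O(|a|\,|b|)+O(|a|\,|\mu-1|).
\end{align*}
Sum over the regular indices. The terms linear in $a$ and $b$ add up to $O(\sigma)$. The terms $|a|\,|\mu-1|$ add up to $O(\sigma\sqrt{\log N})$, by the Cauchy--Schwarz inequality. Restoring the irregular indices, we find
\[
\sum y_l=2i\sum b_l\bar a_l+o(N),\qquad \sum y_lp_l=N+O(\sqrt\eta\,N)+o(N).
\]
The sum $2i\sum b_l\bar a_l$ has real part $2\eta N$ and modulus $O(\sqrt\eta\,N)$. This proves the two formulas of the lemma, and shows that $g''(0)$ and $g'''(0)$ are $O(N)$. Solving the first relation in \eqref{eq:ode} as a differential equation for $g''$ extends these two bounds to $|s|\le\delta$. Then \eqref{eq:ode} bounds $g^{(4)}$ and $g^{(5)}$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $\varepsilon>0$ there is an $N_0$ with the following property. If $j(n-j)/n\ge N_0$ and the entries of $A\in\C^{n\times n}$ have modulus at most $B$, then
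\[
|c_j|\le(\kappa+\varepsilon)\,\Phi(n,j)\,B^{n-j}.
\]
\end{theorem}

By Stirling's formula, this improves the bound $F(n,j)$ of \cite{Dumas} by a factor of order $(n/j)^{j/2}e^{-\sqrt N}N^{-1/6}$. The gain is exponential in $n$ when $j/n$ stays away from $0$ and $1$.

\begin{proof}
Take $r$ as in Lemma \ref{lem:circle}. By \eqref{eq:cauchy} and Lemma \ref{lem:G}, it suffices to prove that
\begin{equation}\label{eq:goal}
\limsup N^{1/3}\Bigl|\int_{-\pi}^\pi f\Bigr|\le2\pi\Ai^*
\end{equation}
along every sequence of matrices and indices with $N\to\infty$. We may again pass to subsequences. Let $\theta_0\in[-\pi,\pi]$ maximize $|f|$. If $|f(\theta_0)|<N^{-1/10}$, then \eqref{eq:gauss} gives $\int|f|=O(\delta N^{-1/10})=o(N^{-1/3})$.

So assume that $N^{-1/10}\le|f(\theta_0)|\le1$. By \eqref{eq:gauss} we have $\theta_0=o(\delta)$, and
\begin{equation}\label{eq:tail}
|f(\theta_0+s)|\le e^{-c\log^2N}\qquad(\delta/2\le|s|\le\pi)
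\end{equation}
for some constant $c>0$. It remains to bound $\int_{-\delta}^\delta e^{g}$. The choice of $\theta_0$ ensures that $\Re g\le0$ and $\Re g'(0)=0$. We may assume that the number $\eta$ of Lemma \ref{lem:der} tends to a limit $\eta_0$.

If $\eta_0>0$, that lemma gives $\Re g(s)\le-\eta_0Ns^2/2$ on $[-\delta,\delta]$ for large $N$. The integral is then $O(N^{-1/2})$.

If $\eta_0=0$, let $P$ be the Taylor polynomial of degree $4$ of $g$ at $0$. On $[-\delta,\delta]$ we have $g-P=O(N\delta^5)=o(1)$. Replacing $g$ by $P$ therefore changes the integral by $O(N\delta^6)=o(N^{-1/3})$. Put
\[
Q(u)=P(N^{-1/3}u),\qquad U=N^{1/3}\delta .
\]
On $[-U,U]$ we have $\Re Q\le o(1)$ and $Q'''=N^{-1}g'''(0)+O(\delta)=2i+o(1)$. By \eqref{eq:tail}, $\Re Q\to-\infty$ uniformly for $U/2\le|u|\le U$. Lemma \ref{lem:osc} now gives \eqref{eq:goal}.
\end{proof}

As an example, take $n=1000$, $j=500$ and $B=1$. The logarithm to base $2$ of $F(n,j)$ is about $3236.1$. That of the explicit bound of Lemma \ref{lem:circle} is about $3011.8$, and that of $\kappa\Phi(n,j)$ is about $3010.3$.

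\section{Sign matrices reaching the bound}

\subsection{Skew-Hadamard matrices}
A \emph{sign matrix} has all its entries equal to $\pm1$. It is skew-Hadamard if $AA^T=nI$ and $A+A^T=2I$. Such matrices exist, for instance, whenever $n$ is a power of two.

\begin{lemma}\label{lem:skew}
If $A$ is skew-Hadamard, then as $N\to\infty$
\[
|c_j|\sim\frac{(2\pi/e)^{1/4}}{2\sqrt\pi}\,N^{-1/6}\,\Phi(n,j).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $A$ are $1\pm i\sqrt{n-1}$, so $\det(zI+A)=(n+2z+z^2)^{n/2}$. Take $r$ as in Lemma \ref{lem:circle}, and $\theta_0=0$. Then $f(0)=1$, and $g'(0)=0$ by the choice of $r$. Moreover $g''(0)$ is real and $\eta=\sigma^2(1-1/n)/N\to1$. Lemma \ref{lem:der} gives $g(s)=-(1+o(1))Ns^2$ uniformly for $|s|\le\delta$. With \eqref{eq:gauss}, this shows that $\int f\sim\sqrt{\pi/N}$, and we conclude by Lemma \ref{lem:G}.
\end{proof}

In these orders, Theorem \ref{th:upper} is thus within a factor $O(N^{1/6})$ of the truth for every $j$ with $N$ large. The proof of that theorem indicates how to gain the missing factor. A shift $A+rI$ should be a multiple of an orthogonal matrix, and almost all its eigenvalues should be real.

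\subsection{Nearly symmetric sign matrices}
The following construction adapts the way in which Goethals and Seidel \cite{GS}, and Fickus, Mixon and Tremain \cite{FMT}, combine a Steiner system with a Hadamard matrix. We replace the blocks by signed Johnson graphs, which allow a dense set of ratios $j/n$. A few signed cubes correct the diagonal and the divisibility conditions, at the cost of $O(\sqrt n)$ nonreal eigenvalues.

We need a theorem of Barber, K\"uhn, Lo and Osthus \cite[Theorem 1.2]{BKLO}, in the following special case. For every $D$-regular graph $\Gamma$ with $D\ge1$, there are $\varepsilon>0$ and $v_0$ such that a graph on $v\ge v_0$ vertices is an edge-disjoint union of copies of $\Gamma$ as soon as its degrees are multiples of $D$ and at least $(1-\varepsilon)v$, and its number of edges is a multiple of that of $\Gamma$.

\begin{lemma}\label{lem:constr}
Fix an even integer $\tau>0$ and an odd integer $L>\tau+1$, and put $D=L^2-\tau^2$. For infinitely many $m$ there is a sign matrix $A$ of order $n=m(mD-2\tau)$, with all diagonal entries equal to $1$, such that
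\[
\frac{A+\tau mI}{Lm}
\]
is orthogonal and all but $O(\sqrt n)$ of its eigenvalues are $\pm1$. The implied constant depends only on $L$ and $\tau$.
\end{lemma}

\begin{proof}
Call a \emph{piece} a real square matrix $M$ with $MM^T=L^2I$ and constant diagonal, whose off-diagonal entries are $\pm1$ on the edges of a graph and $0$ elsewhere. We use two standard families.

\emph{Symmetric pieces.} Let $E$ be exterior multiplication by $(1,\dots,1)$ on the exterior algebra of $\R^{2L}$. Then $E^2=0$ and $EE^T+E^TE=2LI$. So the restriction $\Delta$ of $EE^T$ to the exterior power of degree $L-\tau$ satisfies $\Delta^2=2L\Delta$. In the usual basis, indexed by subsets of size $L-\tau$, the diagonal entries of $\Delta$ equal $L-\tau$. An off-diagonal entry is $\pm1$ if the two subsets share all but one of their elements, and $0$ otherwise. Hence $LI-\Delta$ is a symmetric piece with diagonal $\tau$. Its graph $\Gamma$ has $K=\binom{2L}{L-\tau}$ vertices and is regular of degree $(L-\tau)(L+\tau)=D$.

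\emph{Cube pieces.} Let $Y=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $Z=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The matrices
\[
Z^{\otimes(l-1)}\otimes Y\otimes I_2^{\otimes(d-l)},\qquad 1\le l\le d,
\]
are skew-symmetric, have square $-I$, and anticommute. Their sum $S$ is a signing of the $d$-dimensional cube with $SS^T=dI$. So $tI+S$ is a piece whenever $d=L^2-t^2$. We use $t=\tau$ with $d=D$, and $t=\tau+1$ with $d=D'=D-2\tau-1$.

\emph{Parameters.} Put $q=D'+KD$. Since $D$ is odd and $4$ divides $2\tau$, the congruence $mD\equiv2\tau\pmod{2^q}$ defines a residue class of multiples of $4$. By Dirichlet's theorem, $m-1$ is prime for infinitely many $m$ in this class. For such an $m$, Paley's construction \cite{Paley} gives a Hadamard matrix $H$ of order $m$. We change the signs of its rows so that its first column consists of ones. Put $v=mD-2\tau$, a multiple of $2^q$. Choose $0\le h<K$ with $h\equiv m-1\pmod K$.

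\emph{Covering the complete graph.} Arrange $v$ vertices into disjoint cubes of dimension $q$. The edges in the first $D'$ directions partition the vertices into cubes of dimension $D'$. On these we put pieces with diagonal $\tau+1$. The next $hD$ directions, in groups of $D$, give $h$ partitions into cubes of dimension $D$. On these we put pieces with diagonal $\tau$. The unused edges of the complete graph form a regular graph of degree
\[
v-1-D'-hD=(m-1-h)D=v-O(1).
\]
It has $v(m-1-h)D/2$ edges, a multiple of $KD/2$. For large $m$ it is therefore an edge-disjoint union of copies of $\Gamma$, and we put a symmetric piece on each copy.

Now every pair of vertices is an edge of exactly one piece. Every vertex lies in $1+h+(m-1-h)=m$ pieces. Number them from $1$ to $m$, starting with the one whose diagonal is $\tau+1$.

\emph{The matrix.} Let $\mathcal M$ be the direct sum of all the pieces. Its rows and columns are indexed by the pairs made of a vertex and a piece containing it. We may thus view it as a $v\times v$ array of $m\times m$ blocks. Each off-diagonal block has exactly one nonzero entry, equal to $\pm1$. Each diagonal block is $\operatorname{diag}(\tau+1,\tau,\dots,\tau)$. Put
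\[
W=(I_v\otimes H)\,\mathcal M\,(I_v\otimes H)^T .
\]
An off-diagonal block of $W$ is, up to sign, a column of $H$ times the transpose of a column of $H$. A diagonal block is $\tau mI$ plus the all-ones matrix. So $A=W-\tau mI$ is a sign matrix of order $n=vm$ with ones on its diagonal.

Finally, $W/(Lm)$ is orthogonally similar to the orthogonal matrix $\mathcal M/L$. The symmetric pieces contribute only the eigenvalues $\pm1$, and the cube pieces have total order $(1+h)v=O(\sqrt n)$.
\end{proof}

\subsection{Locating the extremal coefficient}

\begin{theorem}\label{th:lower}
For every $\alpha\in[0,1]$ there is a sequence of sign matrices, of orders $n$, and of indices $j$ such that
\[
\frac jn\to\alpha,\qquad N\to\infty,\qquad \frac{|c_j|}{\Phi(n,j)}\to\kappa .
\]
\end{theorem}

Multiplying these matrices by $B$ shows that the constant of Theorem \ref{th:upper} cannot be lowered. This remains true if one considers only integer matrices, for any integer $B\ge1$, and only indices near a prescribed fraction of $n$.

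\begin{proof}
The numbers $(\tau/L)^2$, with $\tau$ and $L$ as in Lemma \ref{lem:constr}, are dense in $[0,1]$. By a diagonal argument it suffices to treat $\alpha=(\tau/L)^2$. Let $A$ be given by that lemma, with $m\to\infty$. Implied constants may depend on $L$ and $\tau$.

We use \eqref{eq:cauchy}, \eqref{eq:gauss} and \eqref{eq:der} with $r=\tau m$ and $\theta_0=0$. Then $R^2=n+2r+r^2=L^2m^2$, so $\rho=\tau/L$, and $\sigma$ has order $\sqrt n$. The $w_l$ are the eigenvalues of the orthogonal matrix of the lemma. Hence $f(0)=\pm1$, and $\Re g\le0$ by \eqref{eq:gauss}. Since $|w_l(s)|\ge1-|s|$, the derivatives of $g$ of orders $2$ to $5$ are $O(n)$ for $|s|\le\frac12$.

At $s=0$ we have $p_l=\rho\bar w_l$ and $\sum w_l=n(r+1)/R$. All but $O(\sqrt n)$ of the $w_l$ satisfy $w_l^2=1$. Therefore
\begin{gather*}
\sum p_l=n\rho^2+\sigma,\\
\sum p_l^2=n\rho^2+O(\sqrt n),\qquad \sum p_l^3=n\rho^4+O(\sqrt n).
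\end{gather*}
Let $j$ be an integer nearest to
\[
n\rho^2+\sigma-x^*\bigl(n\rho^2(1-\rho^2)\bigr)^{1/3}.
\]
Then $j/n\to\alpha$ and $N=n\rho^2(1-\rho^2)+O(\sqrt n)$. The formulas \eqref{eq:der} give
\begin{align*}
g'(0)&=i(x^*+o(1))N^{1/3},\\
g''(0)&=-\sum(p_l-p_l^2)=O(\sqrt N),\\
g'''(0)&=-i\sum(p_l-3p_l^2+2p_l^3)=2iN+O(\sqrt N).
\end{align*}

Define $P$, $Q$ and $U$ as in the proof of Theorem \ref{th:upper}. As there, $\Re Q\le o(1)$ on $[-U,U]$ and
\[
N^{1/3}\int_{-\pi}^\pi f=f(0)\int_{-U}^Ue^Q+o(1).
\]
This time $Q(u)\to i(u^3/3+x^*u)$ uniformly on bounded sets, and $Q''(u)=(2i+o(1))u+o(1)$ uniformly on $[-U,U]$. For fixed $T\ge1$, the region $|u|\ge T$ thus contributes $O(T^{-1/2})$ by \eqref{eq:vdc}. With \eqref{eq:airy}, this shows that $\int_{-U}^Ue^Q\to2\pi\Ai(x^*)$.

Since $G(n,j)$ is a minimum over all radii, we obtain
\[
|c_j|=(\Ai^*+o(1))N^{-1/3}R^nr^{-j}\ge(\Ai^*+o(1))N^{-1/3}G(n,j).
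\]
By Lemma \ref{lem:G}, the right side is $(\kappa+o(1))\Phi(n,j)$. Theorem \ref{th:upper} gives the reverse inequality.
\end{proof}

The advantage of real eigenvalues is already visible in small orders. Let $S$ be the Seidel matrix of the $28$ equiangular lines in $\R^7$. The sign matrix $I-S$ has characteristic polynomial $(X-4)^{21}(X+8)^7$, so that
\[
|c_6|=581805\cdot2^{45}\approx2^{64.2}.
\]
A skew-Hadamard matrix of order $28$ has $|c_6|\approx2^{63.4}$. For comparison, $\kappa\Phi(28,6)\approx2^{64.5}$ and $F(28,6)\approx2^{67.6}$.

\section{Conclusion}

When $j$ and $n-j$ both tend to infinity, the bound $F(n,j)$ can be replaced by $(\kappa+o(1))\Phi(n,j)B^{n-j}$. Neither the order of this expression nor its constant can be improved, at any limiting ratio $j/n$, even for integer matrices. For computations, the explicit bound of Lemma \ref{lem:circle} holds for all $1\le j\le n-1$ and exceeds this expression by only $\frac1{12}\log_2N+O(1)$ bits.

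Equality is proved along particular sequences of orders and indices. We have not shown that the bound is asymptotically reached for every pair $(n,j)$ with $N$ large.

\end{document}
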